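\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title[$G$-games with maximal information]{$G$-games with maximal information and the simulation of stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
In a repeated $G$-game each player walks on her own finite connected graph, and the players interact only through the payoffs. We study these games when all moves are observed and the initial position is given.
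We prove that every finite stochastic game with $n\geq 2$ players, fixed action sets of size at least two and deterministic transitions is simulated by an $n$-player repeated $G$-game, at two stages per round. Nash equilibria correspond in both directions for finite horizons, for discounting and for the limit of the means, and the uniform equilibrium payoffs coincide. If some moves of one player may have random outcomes, the transitions need not be deterministic.
It follows that the existence of an exact equilibrium for the limit of the means is undecidable, and that bounded recall can be worthless even with a clock.
We also prove that such an equilibrium exists in all two-player games in which one player walks on a given graph $H$ if and only if one cop with radius of capture one wins on $H$. In that case a Folk Theorem holds. The hexagon yields a counterexample to the published existence theorems for product games.
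\medskip
\newline
\emph{Keywords:} Repeated games; Graphs; Stochastic games; Product games; Folk Theorem; Cops and robber.
\newline
\emph{AMS MSC 2020:} 91A15, 91A20, 91A43, 05C57.
\end{abstract}

\maketitle

\section{Introduction}

We consider repeated games in which actions can be changed only gradually. The actions of each player are the nodes of a connected graph, and at each stage she either keeps her node or crosses one edge. These are the repeated $G$-games of Cerqueti and De Santis \cite{CDS}.

Such games look very close to ordinary repeated games. Nobody can block or displace anybody else, every move can be undone, and every node can be reached in a bounded time. One expects patient players not to notice the graphs. Under \emph{minimal information}, where the players do not observe each other, this expectation is confirmed in \cite{CDS}: every mixed equilibrium of the one-shot game is reproduced by independent Markov chains on the graphs. An equilibrium therefore always exists, and it needs only a clock and one period of memory. The paper \cite{CDS} also defines the case of \emph{maximal information}, where all moves are observed, but leaves the infinitely repeated game untreated in that case. It is the case studied here.

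With maximal information, a repeated $G$-game is a \emph{product game}, that is, a stochastic game in which each player controls one coordinate of the state. Product games have been regarded as one of the well-behaved classes of stochastic games. Flesch, Schoenmakers and Vrieze \cite{FSV08} state that every aperiodic product game has an exact equilibrium for the average payoff, and that in the zero-sum case both players have stationary optimal strategies. In \cite{FSV09} both statements are extended to periodic games.

Our main result is that the product structure brings no simplification in general. Take a finite stochastic game with $n\geq2$ players, with the convention that each player has the same set of at least two actions in all states. If its transitions are deterministic, we construct a repeated $G$-game with the same players which simulates it from a specified initial position, at two stages per round. Equilibria of either game give equilibria of the other, for finite horizons, for discounting and for the limit of the means, and the uniform equilibrium payoffs are the same. Zero-sum games remain zero-sum. Arbitrary transitions are covered if some moves of the first player have a random outcome on her own graph, and the simulating game is then still an aperiodic product game.

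Thus irreversible changes of a jointly controlled state can be produced by players who move independently and reversibly. In particular, the two statements of \cite{FSV08,FSV09} quoted above are false, and it is undecidable whether a repeated $G$-game has an exact equilibrium for the limit of the means.

Our second result identifies the graphs which are responsible. Fix a connected graph $H$. All two-player repeated $G$-games in which the first player walks on $H$ have an exact equilibrium for the limit of the means if and only if a single cop on $H$ can get within distance one of a robber. If all graphs but at most one have this property, a Folk Theorem holds for any number of players. Boxes of the lattice $\Z^d$, the motivating example of \cite{CDS}, have the property in dimension at most two and lose it in dimension three.

The closest earlier observation is due to Laraki and Renault \cite[Example 2.7]{LR}. They note that when two players walk on a hexagon, each can preserve their relative position, so that the value may depend on the starting point. This effect is one ingredient of our construction. Both \cite{LR} and Garrec \cite{garrec} give zero-sum product games without an asymptotic value, which requires infinite action sets. Arthaud, Orzech and Rinard \cite{AOR} analyze a particular family of discounted zero-sum games with moves along a graph. Games with independent chains in which the opponents are not observed are studied in \cite{altman}.

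As for simulations, Venel \cite{venel} embeds absorbing games in commutative stochastic games. Forcing the players to follow a protocol by making each departure losing is a familiar idea in hardness proofs for pursuit games (see e.g.\ \cite{kinnersley}). Outside the zero-sum case there are two further difficulties. All the players may wish to leave the protocol together, in order to reach a better state. Also, some of them may wish to leave it in order to punish another one more severely than the stochastic game allows. Our construction excludes both.

The pursuit game with a radius of capture is studied in \cite{BCP,CCNV}. Dutta \cite{dutta} proves a Folk Theorem for stochastic games under the assumption, among others, that the minmax values do not depend on the initial state. To verify this independence we use the ergodicity criterion of \cite{GG,AGH}.

The paper is organized as follows. Section \ref{sec:def} defines the games and their equilibria.

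Section \ref{sec:sim} has two subsections. The first one constructs the graphs and the payoffs of the simulating game. The second one proves the main result, Theorem \ref{th:main}, and derives its consequences for decidability, memory and patient play (Corollary \ref{cor:cons}).

Section \ref{sec:folk} can be read independently of Section \ref{sec:sim}. It introduces the capturable graphs, proves the Folk Theorem for them (Theorem \ref{th:folk}), and builds a game without equilibria on every other graph (Theorem \ref{th:sharp}). Example \ref{ex:hex} is a counterexample to \cite{FSV08,FSV09} with $66$ positions. Section \ref{sec:concl} lists some open questions.

\section{Definition of the games}\label{sec:def}

All graphs are finite, undirected and connected. We write $d$ for the graph distance and $N[x]$ for the set formed by a node $x$ and its neighbors. The strong product $G_1\otimes\dots\otimes G_n$ is the graph on the product of the node sets in which $N[s]=\prod_i N[s_i]$.

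The set of players is $V=\{1,\dots,n\}$, with $n\geq 2$. In \cite{CDS} the decision makers are fixed coalitions, each with its own graph and payoff. We treat each coalition as one player.

\begin{definition}\label{def:G}
Let $G_i$ be a graph with node set $\calS_i$, for $i\in V$. Set $G=G_1\otimes\dots\otimes G_n$ and $\calS=\prod_i\calS_i$, and call the elements of $\calS$ \emph{positions}. A \emph{repeated $G$-game} is given by a payoff function $\pi:\calS\to\R^n$ and an initial position $s(0)$. At each time $t\geq1$ the players, knowing the whole past, simultaneously choose nodes $s_i(t)\in N[s_i(t-1)]$. The payoff vector at time $t\geq 0$ is $\pi(s(t))$.

In a repeated $G$-game \emph{with chance}, the moves of player $i$ at a node $x$ are finitely many lotteries on $N[x]$, depending only on $x$. Staying at $x$ is one of them, and their supports cover $N[x]$. The chosen lotteries are drawn independently, and both moves and outcomes are observed.
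\end{definition}

In the terms of \cite{CDS}, the information is of type $(I_M)$ and the initial position is of type $(R_0)$. Both kinds of games are product games. Each coordinate is communicating, because the graphs are connected, and aperiodic, because staying is allowed.

\begin{definition}\label{def:stoch}
A \emph{stochastic game} $\Gamma$ consists of a finite set of states $K$, an initial state $k(0)$, finite action sets $A_i$ with $|A_i|\geq2$, transition probabilities $P(k'\,|\,k,a)$ and payoffs $g(k,a)\in\R^n$, where $a\in A=\prod_iA_i$. In round $m\geq0$ the players, knowing the whole past and the state $k(m)$, simultaneously choose the actions $a(m)$. They receive $g(k(m),a(m))$, and $k(m+1)$ is drawn from $P(\cdot\,|\,k(m),a(m))$. The game is \emph{deterministic} if $P$ takes only the values $0$ and $1$.
\end{definition}

In both models a \emph{strategy} is a behavior strategy, and the players randomize independently. A stream of payoffs $(x_t:t\geq0)$ is evaluated in one of two ways. A \emph{weighted evaluation} is $\sum_t\omega_tx_t$, with nonnegative summable weights. The \emph{horizon} $T$ corresponds to $\omega_t=\frac1T\mathbf 1_{\{t<T\}}$, and the \emph{discount factor} $\delta\in(0,1)$ to $\omega_t=(1-\delta)\delta^t$. The \emph{limit evaluation} is $\liminf_T\frac1T\sum_{t<T}x_t$, as in \cite{CDS}. The payoff of a strategy profile is the expectation of the evaluation.

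\begin{definition}
Given an evaluation and $\varepsilon\geq0$, a profile is an \emph{$\varepsilon$-equilibrium} if no player gains more than $\varepsilon$ by changing her strategy. An \emph{equilibrium} is a $0$-equilibrium. We denote by $\calE_T$, $\calE_\delta$ and $\calE_\infty$ the sets of equilibrium payoffs for the horizon $T$, the discount factor $\delta$ and the limit evaluation.

A \emph{uniform $\varepsilon$-equilibrium} is a profile which is an $\varepsilon$-equilibrium for all large horizons. The set $\calE_u$ of \emph{uniform equilibrium payoffs} consists of the vectors $x$ such that, for each $\varepsilon>0$, some uniform $\varepsilon$-equilibrium has payoff within $\varepsilon$ of $x$ for all large horizons.
\end{definition}

A game is \emph{zero-sum} if $n=2$ and the two stage payoffs add up to zero. Let $\bar x_T$ be the mean payoff of player 1 in the first $T$ stages, and let $v_T$ be the value for the horizon $T$. By the theorem of Mertens and Neyman \cite{MN}, the \emph{value} $v=\lim_Tv_T$ exists. Moreover, for each $\varepsilon>0$, players 1 and 2 have strategies which guarantee, respectively,
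\begin{equation}\label{MN}
\E(\liminf_{T}\bar x_T)\geq v-\varepsilon\qquad\text{and}\qquad\E(\limsup_{T}\bar x_T)\leq v+\varepsilon .
\end{equation}
A strategy is \emph{optimal} if it gives the corresponding guarantee with $\varepsilon=0$.

\section{Simulation of stochastic games by repeated $G$-games}\label{sec:sim}

Fix a stochastic game $\Gamma$, and set
$$
R=\max_{i,k,a}|g_i(k,a)|,\qquad M=4nR+1 .
$$
We construct a game $\calG(\Gamma)$ in which a round of $\Gamma$ takes two stages. In the first one each player displays an action. In the second one each player reports the whole action profile, and player 1 updates the state according to her report. Two devices enforce this protocol. The players race around a cycle, and whoever fails to advance can be kept behind forever. Each player also counts her reports modulo $3$, and a disagreement between two counts can be preserved forever by any player.

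\subsection{Graphs and payoffs}

A \emph{tally} is a vector $c\in(\Z_3)^A$. Let $u_a$ be the unit vector of the profile $a\in A$. The $j$-th \emph{marginal} of $c$ is the vector $c^{(j)}\in(\Z_3)^{A_j}$ given by
$$
c^{(j)}(e)=\sum_{a\in A:\,a_j=e}c(a),\qquad e\in A_j .
$$

The graph $G_i$ is divided into \emph{layers}, indexed by $\ell\in\Z_{4n}$. Layer $\ell$ contains one auxiliary node $*_\ell$ and the \emph{ordinary} nodes
$$
(\ell,c)\ \text{ if $\ell$ is even},\qquad\qquad(\ell,c,a_i)\ \text{ if $\ell$ is odd},
$$
where $c$ is any tally and $a_i\in A_i$. The ordinary nodes of player 1 carry, as an additional component, a state $k\in K$. The edges are the following.
\begin{itemize}
\item[(E1)] Any two nodes of the same layer are joined.
\item[(E2)] The node $*_\ell$ is joined to all nodes of layer $\ell+1$.
\item[(E3)] For $\ell$ even, $(\ell,c)$ is joined to $(\ell+1,c,a_i)$, for each $a_i\in A_i$. For player 1, the two nodes carry the same state.
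\item[(E4)] For $\ell$ odd, $(\ell,c,a_i)$ is joined to $(\ell+1,c+u_b)$, for each $b\in A$ with $b_i=a_i$. For player 1, the states $k$ and $k'$ of the two nodes must satisfy $P(k'\,|\,k,b)>0$.
\end{itemize}
These graphs are connected. A move from layer $\ell$ to layer $\ell+1$ is \emph{forward}, and a move to layer $\ell-1$ is \emph{backward}. Every node has moves of both kinds, and a forward move from an ordinary node ends at an ordinary node.

A forward move along an edge (E4) is called \emph{reporting} $b$. Notice that a player cannot misreport her own action. When player 1 reports $b$, her new state is drawn from $P(\cdot\,|\,k,b)$. This is the only use of chance, and it disappears if $\Gamma$ is deterministic.

Consider a position in which player $j$ is in layer $\ell_j$ and, if her node is ordinary, has tally $c_j$. We use the following terms.
\begin{itemize}
\item Player $i$ \emph{leads} if $\ell_i-\ell_j\in\{1,2,3\}$ in $\Z_{4n}$ for some $j$.
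\item The position is \emph{aligned} if all players are at ordinary nodes and all the $\ell_j$ are equal. It is \emph{faithful} if, in addition, all tallies are equal.
\item At an aligned position, player $i$ is \emph{wrong} if $c_i^{(j)}\neq c_j^{(j)}$ for some $j$.
\end{itemize}
At an aligned position in an odd layer, the actions carried by the $n$ nodes form the \emph{displayed profile} $a\in A$.

Let $W(s)$ be the set of players $i$ such that either $i$ leads at $s$, or $s$ is aligned, some player is wrong, and $i$ is not wrong. We claim that
\begin{equation}\label{notall}
W(s)\neq V,\qquad s\in\calS .
\end{equation}
This is clear if $s$ is aligned, since then nobody leads. Otherwise, $W(s)=V$ would mean that everybody leads. There would then be a cycle of at most $n$ players, each $1$, $2$ or $3$ layers ahead of the next one. These differences add up to an integer between $1$ and $3n$, which cannot vanish modulo $4n$.

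We can therefore define the transfers
$$
z_i(s)=\begin{cases}1&\text{if } i\in W(s),\\[1mm]-\dfrac{|W(s)|}{n-|W(s)|}&\text{if } i\notin W(s),\end{cases}
$$
which add up to zero and vanish at faithful positions. Set $\kappa=0$ if $n=2$ and $\kappa=2R$ if $n\geq3$. The payoffs of $\calG(\Gamma)$ are
\begin{equation}\label{payoff}
\pi_i(s)=\begin{cases}2g_i(k,a)&\text{if $s$ is faithful, in an odd layer},\\0&\text{if $s$ is faithful, in an even layer},\\\kappa+Mz_i(s)&\text{if $s$ is not faithful},\end{cases}
\end{equation}
where $k$ is the state carried by player 1 and $a$ is the displayed profile. At all positions,
\begin{equation}\label{bounds}
\sum_{i\in V}\pi_i(s)\leq 2nR,\qquad|\pi_i(s)|\leq 2R+(n-1)M .
\end{equation}
Initially every player is at the ordinary node of layer $0$ with tally $0$, and player 1 carries the state $k(0)$.

At a faithful position in an even layer, we call all forward moves \emph{legal}. At a faithful position in an odd layer, the only \emph{legal} move is to report the displayed profile. A history is \emph{legal} if it contains only legal moves. Its positions are then faithful. The legal histories up to time $2m$ correspond bijectively to the possible histories of $\Gamma$ up to the beginning of round $m$, with the same transition probabilities. The payoffs along a legal play are
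\begin{equation}\label{stream}
0,\quad 2g(k(0),a(0)),\quad 0,\quad 2g(k(1),a(1)),\quad\dots
\end{equation}

An illegal move of player $j$ at a faithful position \emph{offends} player $i\neq j$ if it is not forward, or if it is a report $b$ with $b_i\neq a_i$. Every illegal move offends at least one player.

\begin{lemma}\label{lem:guard}
Each player $i$ has a pure stationary strategy $\varphi_i$ with the following properties. Suppose that, at a faithful position, $i$ moves legally, some other player moves illegally, and $i$ uses $\varphi_i$ afterwards. Then, whatever the others do, at the position just reached and at all later ones:
\begin{itemize}
\item[a.] either $i$ leads, or the position is aligned and not faithful and $i$ is not wrong;
\item[b.] if one of those illegal moves offended $i$, then $i\in W$ and $\pi_i\geq M$;
\item[c.] in any case, $\pi_i\geq 2R$.
\end{itemize}
\end{lemma}

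\begin{proof}
If $i$ leads, she picks $j$ with $\ell_i-\ell_j\in\{1,2,3\}$. She moves forward, stays, or moves backward, according to whether this difference is $1$, $2$ or $3$. She is then two layers ahead of the old layer of $j$, so she still leads after the move of $j$. Hence a lead is kept forever.

At an aligned position $i$ always moves forward. If someone else does not, $i$ gains a lead of one or two layers. Otherwise the new position is aligned. In an odd layer she reports the displayed profile. In an even layer, if the tallies are not all equal, she selects a player $j$ and a nonzero vector $D$ as follows:
$$
D=c_j^{(i)}-c_i^{(i)}\ \text{ if this is nonzero for some $j$},\qquad D=c_j-c_i\ \text{ otherwise}.
$$
Suppose that $D$ takes the value $1$ at exactly one point. This point is an action of $i$ in the first case, and a profile containing an action of $i$ in the second. She displays a different action, which is possible since $|A_i|\geq2$. All remaining choices in $\varphi_i$ are arbitrary.

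We check that $D$ cannot be erased in the next two stages, if the position stays aligned. Let $a$ be the displayed profile and $b$ the report of $j$. In the second case the new difference is $D+u_b-u_a$. If it vanishes, then $D=u_a-u_b$ with $a\neq b$. Since $-1\neq1$ in $\Z_3$, the vector $D$ takes the value $1$ exactly at $a$, against the choice of $a_i$. In the first case the same argument applies to the unit vectors of $a_i$ and $b_i$.

Now consider the situation in the statement. If one of the illegal moves is not forward, then $i$ leads forever. Otherwise, the new position is aligned and in an even layer. A player $j$ who reported $b\neq a$ has $c_j-c_i=u_b-u_a\neq0$, and $c_j^{(i)}\neq c_i^{(i)}$ if her report offended $i$. By the previous paragraph, as long as the position is aligned, some tally differs from $c_i$. If $i$ was offended, some $i$-th marginal also differs from $c_i^{(i)}$, so that some player is wrong. Player $i$ is never wrong in this period: at each report, both $c_i^{(j)}$ and $c_j^{(j)}$ increase by the unit vector of the action displayed by $j$. As soon as the position ceases to be aligned, $i$ leads. This proves a.\ and b.

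By a., the position is not faithful, and either $i\in W$ or $W=\emptyset$. Thus $\pi_i\geq\kappa$, which gives c.\ for $n\geq3$. For $n=2$ every illegal move of the opponent offends $i$, and c.\ follows from b.
\end{proof}

\subsection{Equilibria}

We translate strategies in both directions. For a strategy $\alpha_i$ in $\Gamma$, let $\hat\alpha_i$ be the strategy in $\calG(\Gamma)$ which, after a legal history, moves legally and chooses the displayed actions according to $\alpha_i$, and which follows $\varphi_i$ after any other history. For a strategy $\sigma_i$ in $\calG(\Gamma)$, let $\bar\sigma_i$ be the following strategy in $\Gamma$. In round $m$ it draws a move from $\sigma_i$ at the corresponding legal history up to time $2m$. It plays the action displayed by this move if the move is legal, and a fixed default action otherwise. Applying the second translation to $\hat\alpha_i$ gives back $\alpha_i$. Neither translation depends on the evaluation.

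We say that two evaluations, one for $\calG(\Gamma)$ and one for $\Gamma$, are \emph{matched} if both are the limit evaluation, or if they have weights $(\omega_t)$ and $(2\omega_{2m+1})$, respectively. We write $U_i$ for the payoffs in $\calG(\Gamma)$ and $\gamma_i$ for those in $\Gamma$.

\begin{lemma}\label{lem:transfer}
For matched evaluations, all profiles $\alpha$ in $\Gamma$ and $\sigma$ in $\calG(\Gamma)$, and all $i\in V$:
\begin{itemize}
\item[$(i)$] $U_i(\hat\alpha)=\gamma_i(\alpha)$;
\item[$(ii)$] $U_i(\sigma_i,\hat\alpha_{-i})\leq\gamma_i(\bar\sigma_i,\alpha_{-i})$;
\item[$(iii)$] $U_i(\hat\alpha_i,\sigma_{-i})\geq\gamma_i(\alpha_i,\bar\sigma_{-i})$;
\item[$(iv)$] if $\sigma$ is an $\varepsilon$-equilibrium, then $|U_i(\sigma)-\gamma_i(\bar\sigma)|\leq n^2M\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Item $(i)$ follows from \eqref{stream}.

The other items use a coupling. Given a profile $\sigma$ and $J\subset V$, let $\sigma^J$ be obtained by replacing $\sigma_j$ with $\hat{\bar\sigma}_j$ for each $j\in J$. Draw the play of $\sigma$, and let $\tau\leq\infty$ be the first time at which an illegal move is made. Let the play of $\sigma^J$ coincide with it before time $\tau$. At time $\tau$ let the same moves be made, except that each illegal move of a player in $J$ is replaced by the default action or by the true report, according to the layer. Afterwards let the plays evolve separately. Each play then has the correct law. The play of $\sigma^V$ is legal, its stage payoffs lie in $[-2R,2R]$, and $U_i(\sigma^V)=\gamma_i(\bar\sigma)$ by $(i)$.

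We prove $(ii)$ by applying the coupling to $(\sigma_i,\hat\alpha_{-i})$. At time $\tau$ only $i$ moves illegally. Lemma \ref{lem:guard} a.\ applies to all other players, and Lemma \ref{lem:guard} b.\ to at least one of them. Consider a time $t\geq\tau$. If the position is not aligned, all players other than $i$ lead. If it is aligned, none of them is wrong, but some player is wrong because $W\neq\emptyset$. In both cases \eqref{notall} gives $W=V\setminus\{i\}$, so that $\pi_i\leq2R-M\leq-2R$. Hence at every time $i$ earns no more than in the coupled legal play.

For $(iii)$ we apply the coupling to $(\hat\alpha_i,\sigma_{-i})$. By Lemma \ref{lem:guard} c., player $i$ earns at least $2R$ from time $\tau$ on. Hence at every time she earns no less than in the coupled legal play.

We prove $(iv)$. Set $e(\tau)=\sum_{t\geq\tau}\omega_t$ for a weighted evaluation, and $e(\tau)=\mathbf 1_{\{\tau<\infty\}}$ for the limit evaluation. We compare the play of $\sigma$ with the $n$ plays of the unilateral deviations $\sigma^{\{j\}}$. In the play of $\sigma^{\{j\}}$, player $j$ earns at least $-2R$ at all times, by \eqref{stream} and Lemma \ref{lem:guard} c. If $\tau<\infty$, some player $j_0$ is offended at time $\tau$ in the play of $\sigma$. The offending move is also made in the play of $\sigma^{\{j_0\}}$, where $j_0$ moves legally. In that play she earns at least $M$ from time $\tau$ on.

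For a weighted evaluation, the $n$ deviators thus collect in total at least $(M-2(n-1)R)\,e(\tau)$ from time $\tau$ on. By \eqref{bounds}, in the play of $\sigma$ they collect at most $2nR\,e(\tau)$. For the limit evaluation the same two bounds hold on $\{\tau<\infty\}$, since finitely many stages do not matter and a sum of lower limits is at most the lower limit of the sum. On $\{\tau=\infty\}$ all the plays coincide. Therefore
\begin{equation}\label{sumgains}
n\varepsilon\geq\sum_{j\in V}\big(U_j(\sigma^{\{j\}})-U_j(\sigma)\big)\geq(M-4nR)\,\E(e(\tau))=\E(e(\tau)).
\end{equation}
Finally, the stage payoffs of $\sigma$ and $\sigma^V$ coincide before $\tau$. Afterwards they differ by at most $4R+(n-1)M\leq nM$, by \eqref{bounds}. Together with \eqref{sumgains}, this gives $(iv)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a stochastic game with $n\geq2$ players, as in Definition \ref{def:stoch}. Then $\calG(\Gamma)$ is an $n$-player repeated $G$-game with chance. It has no chance moves if $\Gamma$ is deterministic, and it is zero-sum if $\Gamma$ is. Moreover:
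\begin{itemize}
\item[a.] Fix matched evaluations and $\varepsilon\geq0$. If $\alpha$ is an $\varepsilon$-equilibrium of $\Gamma$, then $\hat\alpha$ is an $\varepsilon$-equilibrium of $\calG(\Gamma)$ with the same payoff. If $\sigma$ is an $\varepsilon$-equilibrium of $\calG(\Gamma)$, then $\bar\sigma$ is a $(1+n^2M)\varepsilon$-equilibrium of $\Gamma$, and the payoffs of each player in the two profiles differ by at most $n^2M\varepsilon$.
\item[b.] For all $T\geq1$ and $\delta\in(0,1)$,
\begin{gather}
\calE_{2T}(\calG(\Gamma))=\calE_T(\Gamma),\qquad\calE_\delta(\calG(\Gamma))=\frac{2\delta}{1+\delta}\,\calE_{\delta^2}(\Gamma),\label{eq1}\\
\calE_\infty(\calG(\Gamma))=\calE_\infty(\Gamma),\qquad\calE_u(\calG(\Gamma))=\calE_u(\Gamma).\label{eq2}
\end{gather}
\item[c.] The identities \eqref{eq1} also hold for the payoffs of subgame perfect equilibria.
\end{itemize}
\end{theorem}

\begin{proof}
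The first assertions follow from the construction and from \eqref{payoff}.

We prove a. Let $\alpha$ be an $\varepsilon$-equilibrium. For each $\sigma_i$, items $(i)$ and $(ii)$ of Lemma \ref{lem:transfer} give
$$
U_i(\sigma_i,\hat\alpha_{-i})\leq\gamma_i(\bar\sigma_i,\alpha_{-i})\leq\gamma_i(\alpha)+\varepsilon=U_i(\hat\alpha)+\varepsilon .
$$
Let $\sigma$ be an $\varepsilon$-equilibrium. For each $\alpha_i$, items $(iii)$ and $(iv)$ give
$$
\gamma_i(\alpha_i,\bar\sigma_{-i})\leq U_i(\hat\alpha_i,\sigma_{-i})\leq U_i(\sigma)+\varepsilon\leq\gamma_i(\bar\sigma)+(1+n^2M)\varepsilon .
$$

We prove b. The horizon $2T$ is matched with the horizon $T$, and the horizon $2T+1$ with the same evaluation multiplied by $\frac{2T}{2T+1}$. For the discount factor $\delta$, the matched weights are
$$
2(1-\delta)\delta^{2m+1}=\frac{2\delta}{1+\delta}\,(1-\delta^2)\delta^{2m}.
$$
The first three identities follow from a.\ with $\varepsilon=0$. The last one follows from a.\ as well, because the two translations and the constant $M$ do not depend on the horizon.

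We prove c. The lemmas, and hence a., remain valid if the game starts from any faithful position in an even layer. If $\sigma$ is subgame perfect, we apply a.\ after each legal history up to an even time, with the shifted weights. It follows that $\bar\sigma$ is subgame perfect, with the same payoff.

Conversely, let $\alpha$ be subgame perfect. Let $\sigma$ coincide with $\hat\alpha$ on legal histories. After the first illegal move, let it be a subgame perfect equilibrium of the remaining game, which exists by backward induction or by \cite{fink}. It suffices to check one-stage deviations at legal histories. The legal ones are deviations in $\Gamma$, and are not profitable. Suppose that $i$ alone moves illegally at time $t$, and set $e=\sum_{t'\geq t}\omega_{t'}$. By Lemma \ref{lem:guard}, in the equilibrium which follows every other player gets at least $0$, and one of them at least $Me$. By \eqref{bounds}, player $i$ gets at most $(2nR-M)e\leq-2Re$. Any legal continuation gives her at least $-2Re$.
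\end{proof}

\begin{rem}
By \eqref{eq2}, for each $n\geq2$, the existence of uniform equilibrium payoffs in $n$-player product games with communicating and aperiodic coordinates implies their existence in all $n$-player stochastic games. Notice also that the graphs $G_2,\dots,G_n$ depend only on the action sets of $\Gamma$.
\end{rem}

Known results on stochastic games now carry over. We say that a strategy has \emph{bounded recall} if, for some $L$, it depends only on the current time and on the last $L$ positions.

\begin{corollary}\label{cor:cons}
The following statements hold for repeated $G$-games without chance.
\begin{itemize}
\item[a.] No algorithm decides, given a game with rational payoffs and any number of players, whether $\calE_\infty\neq\emptyset$.
\item[b.] There is a zero-sum game with value $\frac12$ in which, for each strategy of player 1 with bounded recall and each $\eta>0$, some strategy of player 2 holds player 1 to at most $\eta$ for all large horizons. Hence, for $\varepsilon<\frac14$, no uniform $\varepsilon$-equilibrium consists of strategies with bounded recall.
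\item[c.] There is a two-player game in which $\calE_T$ and $\calE_\delta$ are singletons which converge, as $T\to\infty$ and $\delta\to1$, to a point outside the nonempty set $\calE_u$.
\item[d.] For each zero-sum stochastic game $\Gamma$ with rational transition probabilities, there is a zero-sum game whose value for the horizon $2T$ is $v_T(\Gamma)$, for all $T$.
\end{itemize}
\end{corollary}

\begin{proof}
We prove a. Ummels and Wojtczak \cite{UW} show that the existence of an equilibrium for the limit evaluation is undecidable for deterministic stochastic games with rational payoffs. In their model the available actions depend on the state, and we remove this dependence. Given such a game, with payoffs bounded by $R$, give each player a fixed set of at least two actions which contains all her original ones. If the set $J$ of players who use an unavailable action is nonempty, let the play move to an absorbing state paying $-R-1$ to the members of $J$ and $R$ to the others.

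In the new game, a player who uses unavailable actions with positive probability gains strictly by replacing them with available ones. Thus an equilibrium of the original game remains an equilibrium. Conversely, an equilibrium of the new game almost surely uses only available actions. Replacing the unavailable ones after all histories leaves its play unchanged. It does not help a deviator who uses available actions, since she received $R$ whenever an opponent used an unavailable one. So the new game has an equilibrium if and only if the original one does. The construction of $\calG(\Gamma)$ is effective, and \eqref{eq2} gives the claim.

For b., let $\Gamma$ be the Big Match \cite{BF}, which is deterministic and has $v_T=\frac12$ for all $T$. If $\sigma_1$ has bounded recall in $\calG(\Gamma)$, then $\bar\sigma_1$ uses the round number and a finite memory which is updated deterministically, namely the last $L$ positions of the legal history. By \cite[Theorem 2]{HIN}, against such a strategy player 2 can hold the payoff of the Big Match below $\eta$ for all large horizons. Lemma \ref{lem:transfer} $(ii)$ transfers this reply to $\calG(\Gamma)$. The last assertion holds because, in an $\varepsilon$-equilibrium of a zero-sum game, each strategy guarantees the value up to $2\varepsilon$.

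For c., apply Theorem \ref{th:main} to the deterministic game of Sorin \cite{sorin}. In that game all the sets $\calE_T$ and $\calE_\delta$ consist of one and the same point, while $\calE_u$ is nonempty and does not contain it.

For d., we use a jointly controlled lottery \cite{AM}. Let $q$ be a common denominator of the transition probabilities. Choose a function $f$ such that $f(k,a,\xi)$ has law $P(\cdot\,|\,k,a)$ when $\xi$ is uniform on $\Z_q$. Let each player choose a number $\xi_i\in\Z_q$ together with her action, and let the next state be $f(k,a,\xi_1+\xi_2)$. Either player restores the original transitions by choosing $\xi_i$ uniformly and independently of her action. By induction on $T$, this deterministic game has the same values $v_T$ as $\Gamma$, and \eqref{eq1} applies to it.
\end{proof}

\section{Pursuit on graphs and the Folk Theorem}\label{sec:folk}

Connectedness of the graphs is therefore not enough for a Folk Theorem under maximal information. In this section we find the property which replaces it. All games are now without chance.

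\subsection{Capturable graphs}

\begin{definition}\label{def:escape}
An \emph{escape set} of a graph $H$ is a nonempty set $Y$ of ordered pairs of nodes such that, for each $(p,r)\in Y$, one has $d(p,r)\geq3$, and for each $p'\in N[p]$ there is $r'\in N[r]$ with $(p',r')\in Y$. The graph is \emph{capturable} if it has no escape set.
\end{definition}

Think of a cop at $p$ and a robber at $r$, who move alternately, with the cop to move. The pairs from which the cop cannot force $d(p,r)\leq2$ at one of his turns form an escape set, if there are any. Thus $H$ is capturable exactly when the cop can always get within distance one of the robber. This is the class $\mathcal{CWRC}(1)$ of \cite{CCNV}. Membership can be tested in polynomial time, by repeatedly deleting the pairs which violate Definition \ref{def:escape}.

\begin{example}\label{ex:graphs}
Graphs of diameter at most two are capturable. So are the cop-win graphs, and in particular the trees. A cycle of length at least six is not, as the pairs $(p,p+3)$ show.

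Consider a box in $\Z^d$, with nearest-neighbor edges and at least two nodes on each side. If $d\geq3$, the pairs which differ in each of the first three coordinates form an escape set: when the cop matches one of these coordinates, the robber changes it.

If $d=2$, the box is capturable. Let the cop step toward the robber, vertically if their vertical distance is at least $2$, and horizontally otherwise. Suppose that $d(p,r)\geq3$ at all his turns. Consecutive vertical steps have the same direction, so he makes infinitely many horizontal steps. After the first of them, the vertical distance never exceeds $2$. The horizontal difference is then nonzero at his turns. It is also nonzero after his moves, since he steps horizontally only when the horizontal distance is at least $2$. Its sign is therefore constant, and all his horizontal steps have the same direction. This is impossible in a finite box.
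\end{example}

\begin{lemma}\label{lem:product}
A strong product of capturable graphs is capturable.
\end{lemma}

\begin{proof}
In each factor the cop can force $d(p,r)\leq2$ at one of his turns. He maintains this inequality at all later turns by stepping toward the robber. He can play in all factors at once, and the distance in the product is the largest of the distances in the factors.
\end{proof}

The next lemma links the pursuit to simultaneous moves on two different graphs. It says that the two sides cannot each confine the play to a set of positions, with the two sets disjoint.

\begin{lemma}\label{lem:cross}
Let $H$ and $H'$ be graphs, at least one of which is capturable. Let $D^+$ and $D^-$ be nonempty sets of nodes of $H\otimes H'$ such that
\begin{align}
(x,y)\in D^+&\ \Longrightarrow\ \{x'\}\times N[y]\subset D^+\ \text{ for some } x'\in N[x],\label{Dplus}\\
(x,y)\in D^-&\ \Longrightarrow\ N[x]\times\{y'\}\subset D^-\ \text{ for some } y'\in N[y].\label{Dminus}
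\end{align}
Then $D^+\cap D^-\neq\emptyset$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $H$ is capturable. Suppose that the sets are disjoint. Let $Y$ be the set of pairs $(p,r)$ for which there is a node $y$ of $H'$ with
\begin{equation}\label{witness}
N[p]\times\{y\}\subset D^-\qquad\text{and}\qquad\{r\}\times N[y]\subset D^+ .
\end{equation}
We show that $Y$ is an escape set, which is a contradiction.

By \eqref{Dminus}, some $p$ and $y$ satisfy the first inclusion. By \eqref{Dplus}, the projection of $D^+$ on $H'$ is closed under taking neighbors, so it contains $y$. Another use of \eqref{Dplus} gives $r$ satisfying the second inclusion. Thus $Y\neq\emptyset$.

Now assume \eqref{witness} and take $p'\in N[p]$. Since $(p',y)\in D^-$, there is $y'\in N[y]$ with $N[p']\times\{y'\}\subset D^-$. We have $(r,y')\in D^+$, and so $r\notin N[p']$. As $p'$ is arbitrary, $d(p,r)\geq3$. Finally, \eqref{Dplus} gives $r'\in N[r]$ with $\{r'\}\times N[y']\subset D^+$, whence $(p',r')\in Y$.
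\end{proof}

\subsection{Repeated $G$-games}

Let $F$ be the convex hull of $\{\pi(s):s\in\calS\}$.

\begin{theorem}\label{th:folk}
Consider a repeated $G$-game in which at most one of the graphs $G_1,\dots,G_n$ is not capturable. There is a vector $\nu\in\R^n$ such that, for every initial position,
$$
\calE_u=\{x\in F:x_i\geq\nu_i\text{ for all }i\in V\}.
$$
This set is nonempty and is contained in $\calE_\infty$. If the game is zero-sum, both players have stationary optimal strategies.
\end{theorem}

\begin{proof}
Fix a player $i$. For $f:\calS\to\R$ set
$$
\Psi f(s)=\min_{\mu}\ \max_{x\in N[s_i]}\ \sum_{y}\mu(y)f(x,y),
$$
where $\mu$ ranges over the product distributions on $\prod_{j\neq i}N[s_j]$. The operator $\Psi$ is nonexpansive in the supremum norm, is positively homogeneous, and commutes with the addition of constants.

We claim that its fixed points are constant. Let $\Psi f=f$, and let $D^+$ and $D^-$ be the sets where $f$ attains its maximum and its minimum. Taking $\mu$ uniform shows that $D^+$ satisfies \eqref{Dplus}. Taking $y'$ in the support of a minimizing $\mu$ shows that $D^-$ satisfies \eqref{Dminus}. By Lemma \ref{lem:product}, one of the graphs $G_i$ and $\bigotimes_{j\neq i}G_j$ is capturable. By Lemma \ref{lem:cross} the two sets meet, and $f$ is constant.

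It follows, as in \cite{GG,AGH}, that there are a function $f$ and a number $\nu_i$ with
\begin{equation}\label{ergodic}
f+\nu_i=\pi_i+\Psi f .
\end{equation}
For completeness, here is the argument. Let $w_\delta$ be the fixed point of the contraction $w\mapsto\pi_i+\delta\Psi w$. Then $(1-\delta)\|w_\delta\|\leq\|\pi_i\|$, and $f_\delta=w_\delta-\min w_\delta$ satisfies
$$
f_\delta+(1-\delta)\min w_\delta=\pi_i+\delta\Psi f_\delta .
$$
If $\|f_\delta\|\to\infty$ along a sequence $\delta\to1$, a limit point of $f_\delta/\|f_\delta\|$ is a fixed point of $\Psi$ with minimum $0$ and maximum $1$, which is impossible. Hence we can pass to the limit along a subsequence and obtain \eqref{ergodic}.

Suppose that, from time $t_0$ on, the opponents of $i$ use at each position a distribution $\mu$ attaining the minimum in $\Psi f$. We call this stationary behavior the \emph{punishment} of $i$. By \eqref{ergodic}, whatever $i$ does,
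\begin{equation}\label{mart}
f(s(t))+\sum_{m=t_0}^{t-1}\big(\pi_i(s(m))-\nu_i\big),\qquad t\geq t_0,
\end{equation}
is a supermartingale with bounded increments. Her expected total payoff at the times $t_0,\dots,T-1$ is thus at most $(T-t_0)\nu_i+2\|f\|$. By the strong law for martingales, the upper limit of her mean payoff is almost surely at most $\nu_i$.

On the other hand, against any strategies of her opponents, $i$ makes \eqref{mart} a submartingale by maximizing at each stage the expectation of $f$ at the next position. So every $\varepsilon$-equilibrium for the horizon $T$ gives her at least $\nu_i-\varepsilon-2\|f\|/T$. All payoffs for finite horizons lie in $F$. Hence $\calE_u$ is contained in the set in the statement. This set is nonempty, since it contains the limit points of the equilibrium payoffs as $T\to\infty$.

Conversely, let $x=\sum_s\lambda(s)\pi(s)$ be a convex combination with $x_i\geq\nu_i$ for all $i$. Consider a walk in $G$ from $s(0)$, made of consecutive blocks. The $m$-th block visits all positions in a fixed order, along shortest paths, and pauses for $\lfloor m\lambda(s)\rfloor$ stages at each $s$. The mean payoff of the walk converges to $x$. Let the players follow the walk, and punish forever the first player who leaves it, with ties broken by index. By the almost sure bound above, this is an equilibrium for the limit evaluation.

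Let $\Delta_t=o(t)$ be the absolute difference between $tx_i$ and the total payoff of $i$ along the walk before time $t$. If she leaves the walk at a time $t<T$, her expected total payoff for the horizon $T$ is at most
$$
tx_i+\Delta_t+(T-t)\nu_i+2\|f\|\leq Tx_i+\max_{t'\leq T}\Delta_{t'}+2\|f\|=Tx_i+o(T).
$$
Therefore $x\in\calE_u$.

In the zero-sum case, the two bounds obtained from \eqref{mart} give $\nu_1=v$ and $\nu_2=-v$. The two punishments are then optimal strategies.
\end{proof}

We now show that every graph which is not capturable carries a game without equilibria. The last step of the proof adapts the classical argument for the Big Match \cite{BF}.

\begin{theorem}\label{th:sharp}
Let $H$ be a graph which is not capturable. There is a zero-sum repeated $G$-game, in which $G_1=H$, the graph $G_2$ consists of two copies of $H$ glued at one node, and $\pi_1$ takes the values $0$ and $1$, with the following property. From a suitable initial position, against every strategy of player 2, player 1 has a reply with
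\begin{equation}\label{beat}
\E(\liminf_T\bar x_T)>v .
\end{equation}
In particular, player 2 has no optimal strategy and $\calE_\infty=\emptyset$.
\end{theorem}

\begin{proof}
Let $Y$ be an escape set. Choose a pair in $Y$ at minimal distance, write this distance as $\rho+2$ with $\rho\geq1$, and let $w_0,w_1,\dots,w_{\rho+2}$ be a shortest path from the first node of the pair to the second. Set $a=w_\rho$ and $b=w_{\rho+1}$.

Let $G_2$ consist of two copies $H'$ and $H''$ of $H$, glued at $w_0$. Let $O$ be the set of nodes of $H'$ other than $w_0$. For a node $y$ of $G_2$, let $p(y)$ be the corresponding node of $H$. Define
\begin{equation}\label{hexpay}
\pi_1(x,y)=\begin{cases}1&\text{if } d(x,p(y))>\rho,\\1&\text{if } x=a\text{ and } y\in O,\\0&\text{otherwise}.\end{cases}
\end{equation}
We write $v(x,y)$ for the value from the position $(x,y)$.

\emph{Step 1: from $(b,w_0)$, player 1 can earn $1$ at all times.}
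She maintains the condition that $(p(y),r)\in Y$ for some $r\in N[x]$. It holds initially, with $r=w_{\rho+2}$. By Definition \ref{def:escape} it is preserved if she moves to $r$. By the minimality of $\rho+2$, it implies $d(x,p(y))\geq\rho+1$.

\emph{Step 2: $v(a,w_1)<1$, where $w_1$ is taken in $H'$.}
We define a \emph{tracking rule} for player 2, to be used inside one copy of $H$ when $d(x,p)\leq\rho$. Let $B$ be the ball of radius $\rho-1$ around $a$, which contains $w_1$. If $x=a$ and $p\in B$, she steps toward $w_1$ along a shortest path inside $B$. Otherwise she steps toward $x$. In either case she stays if she is already at her target. Her new node is within distance $\rho-1$ of $x$, so the inequality $d(x,p)\leq\rho$ is preserved. Any two nodes of $B$ are joined inside $B$ by a path of length at most $2\rho-2$. Hence, if player 1 is at $a$ at all times $t-2\rho,\dots,t$, the rule puts player 2 at $w_1$ at time $t-1$.

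For the horizon $2T$, let player 2 act as follows. With probability $\frac12$ she tracks in $H'$ forever. Otherwise she draws $t$ uniformly in $\{1,\dots,T\}$ and tracks in $H'$ up to time $t-1$. If she is then at $w_1$, she moves to $w_0$ at time $t$, and if she finds player 1 at $a$ at that time, she tracks in $H''$ afterwards. In the remaining cases she plays arbitrarily.

Fix a pure strategy of player 1. Let $(x(m))$ be her path against permanent tracking in $H'$, and let $J$ be the number of times $m\leq T$ with $x(m)\neq a$. Under permanent tracking the payoff is $0$ at these $J$ times. Call $t\leq T$ \emph{good} if $t\geq2\rho$ and $x(m)=a$ for $t-2\rho\leq m\leq t$. There are at least $T-2\rho-(2\rho+1)J$ good times. If a good $t$ is drawn, player 1 still follows $(x(m))$ up to time $t$, because the moves are simultaneous. The position at time $t$ is then $(a,w_0)$, and the payoff is $0$ at that time and at all later ones, that is, at least $T$ times. The expected number of stages with payoff $0$ is therefore at least
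$$
\frac J2+\frac12\max\{0,\,T-2\rho-(2\rho+1)J\}\geq\frac{T-2\rho}{2(2\rho+1)} .
$$
Dividing by $2T$ and letting $T\to\infty$, we get $v(a,w_1)\leq1-\frac1{8\rho+4}$.

\emph{Step 3: proof of \eqref{beat}.}
Choose the initial position which minimizes the value over $\{a,b\}\times O$, and let $v$ be this minimum. By Step 2, $v<1$. Fix a strategy of player 2, and consider her play when player 1 is at $a$ at all times $t\geq1$. If she almost surely remains in $O$, player 1 obtains $1>v$.

Otherwise, let $t\geq1$ be the first time at which player 2 is at $w_0$ with a probability $q>0$. Let player 1 be at $a$ at the times $1,\dots,t-1$, and at $b$ at time $t$. With probability $q$ the position at time $t$ is $(b,w_0)$, and she continues as in Step 1. With probability $1-q$ it belongs to $\{b\}\times O$, where the value is at least $v$, and she continues with a strategy given by \eqref{MN}. She obtains at least $q+(1-q)(v-\varepsilon)$, which exceeds $v$ for small $\varepsilon$.

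Finally, in an equilibrium for the limit evaluation, player 1 would get more than $v$ by \eqref{beat}, and player 2 at least $-v$ by \eqref{MN}. This is impossible, because $\liminf\bar x_T+\liminf(-\bar x_T)\leq0$.
\end{proof}

Theorems \ref{th:folk} and \ref{th:sharp} give the announced characterization.

\begin{corollary}\label{cor:dich}
A graph $H$ is capturable if and only if every two-player repeated $G$-game with $G_1=H$ has an equilibrium for the limit evaluation, whatever the graph $G_2$, the payoffs and the initial position.
\end{corollary}

\begin{example}\label{ex:hex}
Let player 1 walk on the hexagon $\Z_6$, and let player 2 walk on two such hexagons glued at the node $0$. Taking the antipodal pairs as $Y$, we have $\rho=1$, $a=1$ and $b=2$. By \eqref{hexpay}, player 2 pays $1$ when the labels of the two nodes are at distance at least $2$ in $\Z_6$. She also pays $1$ when player 1 is at the node $1$ while she is at a nonzero node of her first hexagon. Otherwise she pays nothing.

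This is a zero-sum aperiodic product game with $6\cdot11=66$ states, and \eqref{beat} holds from one of them. By Fatou's lemma, the last paragraph of the proof of Theorem \ref{th:sharp} remains valid if the payoff is defined as the lower limit of the expected means. With either definition, the game has no exact equilibrium and player 2 has no optimal strategy, stationary or not. This contradicts both statements of \cite{FSV08,FSV09} recalled in the Introduction. It concerns exact equilibria only, since $\varepsilon$-equilibria exist for each $\varepsilon>0$ by \eqref{MN}.
\end{example}

\section{Conclusions}\label{sec:concl}

The effect of the graphs in a repeated $G$-game depends on what the players see. When they do not observe each other, connectedness guarantees an equilibrium made of Markov chains \cite{CDS}. When they do, their relative position becomes a common memory which each of them can protect. Theorem \ref{th:main} shows that this memory can carry the state of a stochastic game without changing its equilibrium payoffs, and that chance moves are needed only to reproduce those of the simulated game. Theorem \ref{th:folk} recovers the Folk Theorem when all graphs but at most one are capturable. For two players, Corollary \ref{cor:dich} shows that no weaker condition on the graph of one player guarantees an exact equilibrium.

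Three questions remain open here. The first is whether chance can be removed from the simulation of non-zero-sum games with rational transition probabilities, as Corollary \ref{cor:cons} d.\ does for zero-sum values. The second is how much can be simulated when the graph of one player is fixed in advance and is not capturable; Theorem \ref{th:sharp} only produces a game of the Big Match type. The third concerns the variant $(P_0)$ of \cite{CDS}, in which the players choose their own initial nodes, and to which our negative results do not directly apply.

\begin{thebibliography}{99}

\bibitem{AGH} M.~Akian, S.~Gaubert, and A.~Hochart. Ergodicity conditions for zero-sum games. \emph{Discrete Contin. Dyn. Syst.}, 35:3901--3931, 2015.

\bibitem{altman} E.~Altman, K.~Avrachenkov, N.~Bonneau, M.~Debbah, R.~El-Azouzi, and D.~S. Menasch\'e. Constrained cost-coupled stochastic games with independent state processes. \emph{Oper. Res. Lett.}, 36:160--164, 2008.

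\bibitem{AOR} F.~Arthaud, E.~Orzech, and M.~Rinard. Edge-dominance games on graphs. arXiv:2407.07785, 2024.

\bibitem{AM} R.~J. Aumann and M.~B. Maschler, with R.~E. Stearns. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BF} D.~Blackwell and T.~S. Ferguson. The big match. \emph{Ann. Math. Statist.}, 39:159--163, 1968.

\bibitem{BCP} A.~Bonato, E.~Chiniforooshan, and P.~Pra{\l}at. Cops and Robbers from a distance. \emph{Theoret. Comput. Sci.}, 411:3834--3844, 2010.

\bibitem{CDS} R.~Cerqueti and E.~De~Santis. $G$-games with coalitions. arXiv:1803.01738, 2018.

\bibitem{CCNV} J.~Chalopin, V.~Chepoi, N.~Nisse, and Y.~Vax\`es. Cop and robber games when the robber can hide and ride. \emph{SIAM J. Discrete Math.}, 25:333--359, 2011.

\bibitem{dutta} P.~K. Dutta. A folk theorem for stochastic games. \emph{J. Econom. Theory}, 66:1--32, 1995.

\bibitem{fink} A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{J. Sci. Hiroshima Univ. Ser. A-I Math.}, 28:89--93, 1964.

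\bibitem{FSV08} J.~Flesch, G.~Schoenmakers, and K.~Vrieze. Stochastic games on a product state space. \emph{Math. Oper. Res.}, 33:403--420, 2008.

\bibitem{FSV09} J.~Flesch, G.~Schoenmakers, and K.~Vrieze. Stochastic games on a product state space: the periodic case. \emph{Internat. J. Game Theory}, 38:263--289, 2009.

\bibitem{garrec} T.~Garrec. Communicating zero-sum product stochastic games. \emph{J. Math. Anal. Appl.}, 477:60--84, 2019. arXiv:1709.00898.

\bibitem{GG} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356:4931--4950, 2004.

\bibitem{HIN} K.~A. Hansen, R.~Ibsen-Jensen, and A.~Neyman. Stochastic games with limited public memory. arXiv:2505.02623, 2025.

\bibitem{kinnersley} W.~B. Kinnersley. Cops and Robbers is EXPTIME-complete. \emph{J. Combin. Theory Ser. B}, 111:201--220, 2015.

\bibitem{LR} R.~Laraki and J.~Renault. Acyclic gambling games. \emph{Math. Oper. Res.}, 45:1237--1257, 2020. Numbering as in arXiv:1702.06866.

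\bibitem{MN} J.-F. Mertens and A.~Neyman. Stochastic games. \emph{Internat. J. Game Theory}, 10:53--66, 1981.

\bibitem{sorin} S.~Sorin. Asymptotic properties of a non-zero sum stochastic game. \emph{Internat. J. Game Theory}, 15:101--107, 1986.

\bibitem{UW} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in limit-average games. In \emph{CONCUR 2011}. Full version: arXiv:1109.6220.

\bibitem{venel} X.~Venel. Commutative stochastic games. \emph{Math. Oper. Res.}, 40:403--428, 2015.

\end{thebibliography}

\end{document}
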